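# A logarithmic law for the barrier parameter of relaxed stochastic quadratically constrained convex quadratic programs in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the least self-concordance parameter of a barrier for a two-stage stochastic quadratically constrained convex quadratic program in a Hilbert space, when the second-stage constraints and cost may be violated by $\epsilon$. The first-stage decision, the expected recourse cost and the vectors coupling the stages are normalized to size at most one, and $\epsilon$ is below an absolute constant. With $m_1$ first-stage constraints kept exactly and $K$ scenarios of $m_2$ constraints each, the worst-case parameter has order $m_1+\min\{Km_2,\ \epsilon^{-2}\ln(2+Km_2\epsilon^2)\}$. The lower bound covers every barrier on every such relaxation, with arbitrary auxiliary variables. For complete, $1$-Lipschitz recourse and $m_2\ge2$, the same law holds with $K$ replaced by $\min\{K,\epsilon^{-2}\}$. We also relax normalized first-stage quadratic constraints of arbitrary rank, obtaining a parameter polylogarithmic in their number; this last bound is not shown to be sharp.

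**Keywords:** Interior-point methods, Self-concordant barriers, Lower bounds, Stochastic programming, Programming in abstract spaces

**AMS Subject classification:** 90C15, 90C20, 90C48, 90C51, 90C60

## 1. Introduction

This paper asks how far the quantity $m_1+Km_2$ can be reduced in the complexity analysis of two-stage stochastic quadratically constrained convex quadratic programming (SQCCQP) in a Hilbert space. Oulha and Alzalg [14] give a short-step bound of $\mathcal O(\sqrt{m_1+Km_2})$ Newton iterations per halving of the path parameter $\mu$. The number under the root is the parameter of the logarithmic barrier. Since an algorithm stops at finite accuracy, one may change the barrier and also slightly enlarge the feasible set. We find the best parameter that these two changes can give.

For deterministic problems, Nesterov and Nemirovskii [13] showed that every convex body in $\mathbb R^n$ has a barrier with parameter $\mathcal O(n)$. Path-following extends to Hilbert spaces [7, 17], but there a bound by the dimension is of no use. Tunçel and Nemirovski [19] proposed approximating sets with very many constraints by convex sets with better barriers. In our normalization, the usual exponential sum of $M$ constraints gives the parameter $\mathcal O(\epsilon^{-2}\ln^2M)$.

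Lower bounds on the parameter are known from corners [13], from cross-ratios [8], and for $\ell_p$ balls [3]. These concern a prescribed set, whereas a relaxation may round off every corner.

For stochastic problems, barrier decomposition was introduced by Zhao [20]. It was extended to quadratic objectives in [5, 10] and to Hilbert spaces in [2, 14]. In these analyses the parameter grows linearly with $K$.

To describe our results, put
$$J(M,\epsilon)\triangleq\min\left\{M,\ \frac{\ln(2+M\epsilon^2)}{\epsilon^2}\right\}.$$
Under the normalization of Section 3, and for $\epsilon$ below an absolute constant, we prove the following.

(i) If the second stage is relaxed by $\epsilon$, the least parameter is $\Theta(m_1+J(Km_2,\epsilon))$ in the worst case. Thus the parameter in [14] has optimal order while $Km_2\le\epsilon^{-2}$. Beyond that point the true growth in $K$ is logarithmic.

(ii) For complete, $1$-Lipschitz recourse and $m_2\ge2$, it is $\Theta(m_1+J(m_2\min\{K,\epsilon^{-2}\},\epsilon))$. The growth in $K$ then stops at $K=\epsilon^{-2}$.

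(iii) If normalized first-stage constraints are relaxed as well, then for fixed $\epsilon$ the term $m_1$ can be replaced by $\mathcal O((\ln m_1)^{4/3}\ln\ln m_1)$. Our lower bound here has order $\ln m_1$, so a gap remains.

The upper bounds in (i) and (ii) use a Gaussian version of the entropic barrier of Bubeck and Eldan [4]; see Pafis [15] for a version with $s$-concave measures. Result (iii) modifies randomized smoothing [6]. The lower bounds use Lindeberg's comparison of product measures with two matching moments [9]. They were suggested by the discovery of Nemirovskii and Semenov [11] that uniform smoothing in a Hilbert space can fail beyond Lipschitz gradients. The expression $\epsilon^{-2}\ln(2+M\epsilon^2)$ also occurs in dimension reduction [1], although no such reduction is used here.

Sections 2 and 3 fix the notation and the problem. Section 4 constructs the barriers. Section 5 proves the basic lower bound, and Section 6 derives the sharp estimates. Section 7 gives a control example, and Section 8 concludes. Appendix A states the published results that we use.

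## 2. Notations

Throughout, $\mathbf H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\mathcal D^jF$ is the $j$th Fréchet derivative of $F$. A *convex quadratic* is a function $\frac12\langle\mathscr Px,x\rangle+\langle a,x\rangle-b$ with $\mathscr P$ bounded, self-adjoint and nonnegative definite. We write $F^*$ for the convex conjugate and $s_+\triangleq\max\{s,0\}$. The relation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

**Definition 1.** A convex $C^3$ function $F$ on a nonempty open convex set $\mathcal C$ is *self-concordant* if
$$|\mathcal D^3F(x)(h,h,h)|\le2\big(\mathcal D^2F(x)(h,h)\big)^{3/2}$$
for all $x\in\mathcal C$ and all $h$. It is *strongly* self-concordant if it also tends to infinity at every boundary point of $\mathcal C$. It is a *$\nu$-barrier*, where $\nu\ge1$, if it is strongly self-concordant and
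$$\big(\mathcal DF(x)(h)\big)^2\le\nu\,\mathcal D^2F(x)(h,h).\tag{1}$$

## 3. Problem formulation and assumptions

Let $p_i$ and $q_j^{(k)}$ be convex quadratics on $\mathbf H$, and let $\pi_1,\dots,\pi_K$ be the scenario probabilities. The SQCCQP problem is
$$\begin{array}{ll}\min& p_0(x)+\sum_{k=1}^K\pi_kq_0^{(k)}(y^{(k)})\\ \text{s.t.}&p_i(x)\le0,\quad 1\le i\le m_1,\\ &q_j^{(k)}(y^{(k)})+\langle t_j^{(k)},x\rangle\le0,\quad1\le j\le m_2,\ 1\le k\le K.\end{array}\tag{2}$$
In [14] the variables lie in a closed subspace, which we have renamed $\mathbf H$. We put $M\triangleq Km_2\ge1$.

We introduce an upper bound $u$ for the expected recourse cost, and choose units so that the region of interest is $\|x\|<1$, $|u|<1$. Let
$$\mathcal F_1\triangleq\{x:\|x\|<1,\ p_i(x)<0\text{ for }1\le i\le m_1\}.$$
For $\epsilon\ge0$, let $\mathcal E_\epsilon$ be the convex set of all $(x,u)\in\mathcal F_1\times(-1,1)$ for which some $y^{(1)},\dots,y^{(K)}$ satisfy
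$$q_j^{(k)}(y^{(k)})+\langle t_j^{(k)},x\rangle\le\epsilon\ \ (1\le j\le m_2,\ 1\le k\le K),\qquad\sum_k\pi_kq_0^{(k)}(y^{(k)})\le u+\epsilon.\tag{3}$$
Minimizing $p_0(x)+u$ over a set between $\mathcal E_0$ and $\mathcal E_\epsilon$ solves (2) in this region with tolerance $\epsilon$.

**Definition 2.** The number $\nu_\epsilon$ is the infimum of all $\nu$ with the following property. For some Hilbert space $\mathbf H'$, there is an open convex set in $\mathbf H\times\mathbb R\times\mathbf H'$ that has a $\nu$-barrier and whose projection to $\mathbf H\times\mathbb R$ contains $\mathcal E_0$ and is contained in $\mathcal E_\epsilon$.

**Assumption 1.** *The set $\mathcal E_0$ is nonempty, and $\|t_j^{(k)}\|\le1$ for all $j,k$.*

The next assumption is used only where stated.

**Assumption 2.** *For each $k$, the value function*
$$\rho^{(k)}(z)\triangleq\inf\{q_0^{(k)}(y):q_j^{(k)}(y)+z_j\le0,\ 1\le j\le m_2\}$$
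*is finite and $1$-Lipschitz on $(\mathbb R^{m_2},\|\cdot\|_\infty)$.*

For $\epsilon>0$, make the inequalities (3) strict and take the logarithmic barrier of all the constraints. This gives
$$\nu_\epsilon\le m_1+M+3,\tag{4}$$
which is the parameter of [14] up to the additive constant.

**Remark 1.** The linear independence assumed in [14] does not affect our results. One can enforce it by enlarging the ambient space and adding to the data vectors independent components orthogonal to $\mathbf H$. This leaves (2) unchanged.

## 4. Self-concordance analysis

Both constructions in this section produce a self-concordant function that is small on the feasible set. The following standard fact (cf. [12, Section 5.1]) then gives a barrier for a sublevel set.

**Lemma 1.** *Let $G\ge0$ be self-concordant, let $\Theta>\inf G$, and put $\nu\triangleq(1+\sqrt\Theta)^2$. Then $-\nu\ln(\Theta-G)$ is self-concordant on $\{G<\Theta\}$ and satisfies (1).*

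**Proof.** Restrict to a line. Put $s=\Theta-G\in(0,\Theta]$, $a=G'/s$, $b=\sqrt{G''/s}$ and $F=-\ln s$. Then
$$F'=a,\qquad F''=a^2+b^2,\qquad F'''=2a^3+3ab^2+G'''/s.$$
We have $|2a^3+3ab^2|\le2(a^2+b^2)^{3/2}$ and $|G'''|/s\le2\sqrt\Theta\,b^3$. Hence $|F'''|\le2\sqrt\nu\,(F'')^{3/2}$ and $(F')^2\le F''$. Multiplying $F$ by $\nu$ gives the claim. □

### 4.1. Barriers for the scenario constraints

**Lemma 2.** *Let $\gamma$ be the centered Gaussian measure with covariance $I/N$ on a finite-dimensional Euclidean space, where $N\ge1$. Let $\mathcal S$ be a nonempty convex subset of $\{\|z\|^2<2\}$. Let $\mathcal W=-\mathcal W$ be open and convex, with $\gamma(\mathcal W)\ge e^{-2N}$. Then some open convex set $\mathcal C$ with $\mathcal S\subset\mathcal C\subset\mathcal S+\mathcal W$ has an $8N$-barrier.*

**Proof.** Define
$$\Psi(\lambda)\triangleq\ln\int_{\mathcal S+\mathcal W}e^{\langle\lambda,z\rangle}\,d\gamma(z),\qquad G\triangleq\Psi^*.$$
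The function $\Psi$ is finite and smooth everywhere. Its second and third derivatives in a direction $h$ are the variance and third central moment of $\langle h,z\rangle$ under a log-concave density. So $\Psi$ has a positive definite Hessian and is self-concordant by Lemma 6(i). By Lemma 5(iii), $G$ is strongly self-concordant on its effective domain, which is open.

Separation shows that $G=+\infty$ outside the closure of $\mathcal S+\mathcal W$. The domain of $G$ therefore lies in the open convex set $\mathcal S+\mathcal W$. Also $G\ge-\Psi(0)\ge0$.

Let $z\in\mathcal S$. Restricting the integral to $z+\mathcal W$ gives
$$\Psi(\lambda)\ge\langle\lambda,z\rangle-\frac N2\|z\|^2+\ln\int_{\mathcal W}e^{\langle\lambda-Nz,w\rangle}\,d\gamma(w).$$
By symmetry, the last integral is at least $\gamma(\mathcal W)$. Therefore $G(z)\le\frac N2\|z\|^2+2N<3N$.

Take $\mathcal C=\{G<3N\}$. By lower semicontinuity, every boundary point of $\mathcal C$ lies in the domain of $G$, so $G$ tends to $3N$ there. Lemma 1 now gives a barrier with parameter $(1+\sqrt{3N})^2\le8N$. □

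**Theorem 1.** *Let $0<\epsilon\le1$. Under Assumption 1,*
$$\nu_\epsilon\le m_1+2+16\,\epsilon^{-2}\ln(2+M\epsilon^2).\tag{5}$$
*If Assumption 2 also holds, then*
$$\nu_\epsilon\le m_1+2+256\,\epsilon^{-2}\ln(2m_2).\tag{6}$$
*Neither bound needs auxiliary variables.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the span $\mathbf V$ of the vectors $t_j^{(k)}$. Conditions (3) depend on $x$ only through $\Pi x$. We apply Lemma 2 in $\mathbf V\times\mathbb R$ with $\mathcal S=\{(\Pi x,u):(x,u)\in\mathcal E_0\}$.

For (5), take $N=2\epsilon^{-2}\ln(2+M\epsilon^2)\ge\epsilon^{-2}$ and
$$\mathcal W=\{(v,w):|w|<\epsilon,\ |\langle t_j^{(k)},v\rangle|<\epsilon\text{ for all }j,k\}.$$
Every point of $\mathcal S+\mathcal W$ satisfies (3), with the recourse decisions of the corresponding point of $\mathcal S$.

Under $\gamma$, each of the $M+1$ inequalities defining $\mathcal W$ fails with probability at most $e^{-N\epsilon^2/2}=(2+M\epsilon^2)^{-1}$. By Lemma 6(ii) and the bound $1-p\ge e^{-2p}$ on $[0,\frac12]$,
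$$\gamma(\mathcal W)\ge\exp\left(-\frac{2(M+1)}{2+M\epsilon^2}\right)\ge e^{-2/\epsilon^2}\ge e^{-2N}.$$

For (6), take $N=32\epsilon^{-2}\ln(2m_2)$ and
$$\mathcal W=\Big\{(v,w):|w|+\sum_k\pi_k\max_j|\langle t_j^{(k)},v\rangle|<\epsilon\Big\}.$$
By Assumption 2, the expected recourse value at any $(x,u)\in\mathcal S+\mathcal W$ is strictly below $u+\epsilon$. Nearly optimal recourse decisions therefore satisfy (3). The expression defining $\mathcal W$ has $\gamma$-mean at most $(1+\sqrt{2\ln(2m_2)})/\sqrt N\le\epsilon/2$. Markov's inequality gives $\gamma(\mathcal W)\ge\frac12\ge e^{-2N}$.

In either case, let $F$ be the barrier from Lemma 2. By Lemma 5(i),
$$F(\Pi x,u)-\sum_{i=1}^{m_1}\ln(-p_i(x))-\ln(1-\|x\|^2)-\ln(1-u^2)\tag{7}$$
is an $(8N+m_1+2)$-barrier. Its domain lies between $\mathcal E_0$ and $\mathcal E_\epsilon$. □

### 4.2. Barriers for the first-stage constraints

Now let $p_i(x)=\frac12\langle\mathscr P_ix,x\rangle+\langle a_i,x\rangle-b_i$, $1\le i\le m$, be convex quadratics with
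$$\|\mathscr P_i\|\le1,\qquad\|a_i\|\le1.\tag{8}$$
The previous argument does not apply to them. A Gaussian displacement of $x$ produces a term quadratic in the noise, which the operator norm does not control. We keep only the term linear in the noise.

Put $p_{m+1}\equiv0$. For $0<\epsilon\le1$, set
$$L\triangleq\ln(2+m),\quad\eta\triangleq\epsilon/4,\quad\beta\triangleq L/\eta,\quad\sigma\triangleq\min\{\sqrt{\eta/\beta},\ \beta^{-2/3}\},\quad D\triangleq2\sqrt{\ln(\beta/\eta)}.$$
Let $Z$ be an isonormal process on $\mathbf H$, that is, a centered Gaussian process with $\mathbb E\,Z(a)Z(b)=\langle a,b\rangle$. Define
$$S(z)\triangleq\frac1\beta\ln\sum_{i=1}^{m+1}e^{\beta z_i},\qquad z_i(x)\triangleq p_i(x)+\sigma Z(\nabla p_i(x)),\qquad f(x)\triangleq\mathbb E\,S(z(x)).$$
The map $x\mapsto z(x)$ is a continuous polynomial into the space of random vectors with finite fourth moment. The derivatives of $S$ of orders one to four are bounded. Hence $f$ is $C^3$ on $\mathbf H$.

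For $\|x\|\le1$ we have $\|\nabla p_i(x)\|\le2$. Jensen's inequality then gives
$$\max_{1\le i\le m+1}p_i(x)\le f(x)\le\max_{1\le i\le m+1}p_i(x)+\frac L\beta+2\beta\sigma^2\le\max_{1\le i\le m+1}p_i(x)+3\eta.\tag{9}$$

**Lemma 3.** *The function $f$ is convex. For $\|x\|\le1$ and $\|h\|=1$,*
$$|\mathcal D^3f(x)(h,h,h)|\lesssim\frac D\sigma\big(\mathcal D^2f(x)(h,h)+\eta\big).$$

**Proof.** Put $g_i=\langle\nabla p_i(x),h\rangle$, $c_i=\langle\mathscr P_ih,h\rangle$, $\kappa_i=\sigma Z(\mathscr P_ih)$ and $v=g+\kappa$. Then $|g_i|\le2$, $0\le c_i\le1$, and
$$z(x+th)=z(x)+tv+\tfrac12t^2c.$$
Write $Y=S''(v,v)$, with derivatives of $S$ evaluated at $z(x)$. Differentiating along the line,
$$f''=\mathbb E\,Y+\mathbb E\,S'(c),\qquad f'''=\mathbb E\,S'''(v,v,v)+3\,\mathbb E\,S''(v,c).$$
The formula for $f''$ holds at every $x$, and both its terms are nonnegative. This proves convexity.

Replacing $Z$ by $Z+s\langle h,\cdot\rangle$ adds $s\sigma g$ to $z$ and $s\sigma c$ to $v$. Gaussian integration by parts thus gives
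$$\mathbb E[YZ(h)]=\sigma\,\mathbb E[S'''(v,v,g)+2S''(v,c)].$$
Consequently,
$$f'''=\sigma^{-1}\mathbb E[YZ(h)]+\mathbb E\,S'''(v,v,\kappa)+\mathbb E\,S''(v,c).\tag{10}$$

Given $Z$, draw an index $I$ with probabilities $w_i=\partial_iS(z(x))$. Let $\bar v=\mathbb E[v_I\mid Z]$, $\bar\kappa=\mathbb E[\kappa_I\mid Z]$ and $U=(v_I-\bar v)^2$. Then
$$Y=\beta\,\mathbb E[U\mid Z],\qquad S'''(v,v,\kappa)=\beta^2\,\mathbb E[U(\kappa_I-\bar\kappa)\mid Z].\tag{11}$$

Shifting $Z$ by $\lambda\langle\mathscr P_ih,\cdot\rangle$ changes each $z_j$ by at most $2\sigma|\lambda|$. It therefore multiplies $w_i$ by at most $e^{4\beta\sigma|\lambda|}$. The Gaussian change-of-mean formula yields
$$\mathbb E\,e^{\lambda\kappa_I/\sigma}=\sum_i\mathbb E\big[w_ie^{\lambda Z(\mathscr P_ih)}\big]\le e^{\lambda^2/2+4\beta\sigma|\lambda|}\qquad(\lambda\in\mathbb R).$$
By Jensen's inequality, the same bound holds for $\bar\kappa/\sigma$. Hence
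$$\mathbb P(|\zeta|>a+s)\le2e^{-s^2/2}\qquad(s\ge0)\tag{12}$$
for $\zeta=\kappa_I/\sigma$ and $\zeta=\bar\kappa/\sigma$ with $a=4\beta\sigma$. It also holds for $\zeta=Z(h)$ with $a=0$.

Since $\beta\sigma^2\le1$ and $\sigma\le1$, (12) gives $\mathbb EU^2\le16\,\mathbb Ev_I^4\lesssim1$. It also gives $\mathbb E(|\zeta|-a-D)_+^2\le4e^{-D^2/2}=4(\eta/\beta)^2$. By the Cauchy–Schwarz inequality and $D\ge1$,
$$\beta\,\mathbb E[U|\zeta|]\le(a+D)\,\mathbb EY+2\eta\sqrt{\mathbb EU^2}\lesssim(a+D)(f''+\eta).$$
In view of (11), the first two terms of (10) have total absolute value
$$\lesssim\big(D/\sigma+\beta^2\sigma^2+\beta\sigma D\big)(f''+\eta).$$

For the third term, $S''(c,c)\le\beta S'(c)$. Hence $|S''(v,c)|\le\sqrt{\beta YS'(c)}$, whose expectation is at most $\sqrt\beta f''$. Finally, each of $\beta^2\sigma^2$, $\beta\sigma$ and $\sqrt\beta$ is at most $1/\sigma$. □

**Theorem 2.** *Let $0<\epsilon\le1$, let (8) hold, and suppose that $\mathcal X\triangleq\{\|x\|<1:p_i(x)\le0,\ 1\le i\le m\}$ is nonempty. Then some open convex set between $\mathcal X$ and $\{\|x\|<1:p_i(x)<\epsilon,\ 1\le i\le m\}$ has a barrier with parameter*
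$$\nu\lesssim\frac L{\epsilon^2}\min\left\{L,\ (1+\epsilon^2L)^{1/3}\ln\frac{2L}\epsilon\right\},\qquad L=\ln(2+m).\tag{13}$$

**Proof.** By Lemma 3, $|f'''|\le R(f''+\eta)$ in unit directions on the unit ball, where $R\ge1$ and
$$R^2\lesssim D^2/\sigma^2\lesssim\epsilon^{-2}L(1+\epsilon^2L)^{1/3}\ln(2L/\epsilon).$$
Alternatively, take $\sigma=0$, which is the plain exponential sum. Then (9) still holds, $v=g$, and $|S'''(g,g,g)|\le4\beta Y$. So the same inequality holds with $R\lesssim\beta=4L/\epsilon$. Use the better of the two choices.

Put $G=R^2(f/\eta+\|x\|^2)\ge0$. In a unit direction, $G''=R^2A$ with $A=f''/\eta+2\ge2$, and $|G'''|\le R^3A\le(G'')^{3/2}$. Thus $G$ is self-concordant on the open unit ball.

By (9), the set $\{\|x\|<1:G(x)<4R^2\}$ lies between the two required sets. Since $G$ is continuous on $\mathbf H$, Lemma 1 shows that
$$-(1+2R)^2\ln(4R^2-G(x))-\ln(1-\|x\|^2)$$
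is a barrier for it, with parameter $(1+2R)^2+1$. □

This barrier can replace the first-stage terms in (7). Hence, if (8) holds and first-stage violations of size $\epsilon$ are allowed, the term $m_1$ in Theorem 1 can be replaced by the bound (13) with $m=m_1$.

## 5. A lower bound for approximate epigraphs

In this section we show that an approximate epigraph of the $\ell_1$ norm on $[-1,1]^n$ needs a parameter of order $n$, even when the error is proportional to $n$. We start in one variable. For $r>0$, put
$$\Delta\psi\triangleq\psi(2r)-2\psi(r)+2\psi(-r)-\psi(-2r).$$
This difference vanishes on quadratic polynomials.

**Lemma 4.** *Let $\psi$ be self-concordant on $\mathbb R$, and put $y\triangleq r(\psi'(2r)-\psi'(-2r))$. Then $|\Delta\psi|\le\min\{y,4y^{3/2}\}$.*

**Proof.** Integration by parts gives
$$\Delta\psi=\int_0^{2r}\min\{s,2r-s\}\,\big(\psi''(s)-\psi''(-s)\big)\,ds.$$
Hence $|\Delta\psi|\le y$. Let $H$ be the maximum of $\psi''$ on $[-2r,2r]$. We may assume $H>0$, and we put $a=r\sqrt H$. The same formula gives
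$$|\Delta\psi|\le2r^3\max_{[-2r,2r]}|\psi'''|\le4a^3.$$

By self-concordance, $(\psi'')^{-1/2}$ is $1$-Lipschitz. The interval extends at least $2r$ to one side of a maximizer of $\psi''$, so
$$y\ge r\int_0^{2r}\frac{ds}{(H^{-1/2}+s)^2}=\frac{2a^2}{1+2a}.$$
If $a\le\frac12$, then $a^2\le y$ and $|\Delta\psi|\le4y^{3/2}$. If $a>\frac12$, then $y>\frac14$ and $|\Delta\psi|\le y\le2y^{3/2}$. □

**Theorem 3.** *Let $\mathcal C$ be an open convex subset of a Hilbert space with a $\nu$-barrier $F$. Let $\xi$ and $\chi$ be continuous affine maps from this space to $\mathbb R^n$ and $\mathbb R$, respectively. Put $\delta\triangleq10^{-9}$, and suppose that:*

*(i) $\chi(z)\ge\|\xi(z)\|_1-\delta n$ for every $z\in\mathcal C$;*

*(ii) for every $s\in[-1,1]^n$, some $z\in\mathcal C$ has $\xi(z)=s$ and $\chi(z)\le\|s\|_1+\delta n$.*

*Then $\nu\ge10^{-8}n$.*

**Proof.** Let $\phi(s)=|s|+s^2/2$, so that $\phi^*(\lambda)=\frac12(|\lambda|-1)_+^2$. Put
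$$g(\lambda)=\sum_{i=1}^n\phi^*(\lambda_i),\qquad r=\frac1{400},\qquad\Gamma=\{1\pm r,1\pm2r\},\qquad E=\nu+1+2\delta n.$$
We approximate $g$ on $\Gamma^n$ by a difference of two self-concordant functions, and then compare third differences.

*Step 1: reduction to finite dimension.* For each $\lambda\in\Gamma^n$, choose a point $z^\lambda$ as in (ii) for $s_i=(\lambda_i-1)_+$. Restrict $F$ to the affine hull of these finitely many points, and add the logarithmic barrier of an open ball containing them. This gives a $(\nu+1)$-barrier $\hat F$ with positive definite Hessian. Its domain $\hat{\mathcal C}\subset\mathcal C$ is bounded, finite-dimensional, and contains every $z^\lambda$.

For $\tau\in\{1,2\}$ and $\lambda\in\mathbb R^n$, define
$$l_\lambda(z)=\langle\lambda,\xi(z)\rangle-\chi(z)-\tfrac12\|\xi(z)\|^2,\qquad G_\tau(\lambda)=\max_{z\in\hat{\mathcal C}}\{\tau l_\lambda(z)-\hat F(z)\}.$$
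Denote the maximizer by $z_\tau(\lambda)$. Up to a linear substitution and a linear term, $G_\tau$ is the conjugate of $\hat F+\tau(\chi+\frac12\|\xi\|^2)$. By Lemma 5, it is self-concordant on $\mathbb R^n$, and $\nabla G_\tau(\lambda)=\tau\xi(z_\tau(\lambda))$.

*Step 2: approximation.* Fix $\tau$ and $\lambda\in\Gamma^n$, and write $z=z_\tau(\lambda)$. Define the Fenchel gaps
$$e_i(\lambda)=\phi(\xi_i(z))+\phi^*(\lambda_i)-\lambda_i\xi_i(z)\ge0.$$
Optimality of $z$, concavity of $l_\lambda$ and Lemma 5(ii) give $l_\lambda(z)\ge l_\lambda(z^\lambda)-(\nu+1)/\tau$. Hypothesis (ii) gives $l_\lambda(z^\lambda)\ge g(\lambda)-\delta n$. Together with hypothesis (i), we obtain
$$g(\lambda)-\delta n-(\nu+1)\le l_\lambda(z)\le g(\lambda)-\sum_ie_i(\lambda)+\delta n.$$
Moreover, $l_\lambda(z_1(\lambda))\le G_2(\lambda)-G_1(\lambda)\le l_\lambda(z_2(\lambda))$. Therefore, on $\Gamma^n$,
$$\sum_ie_i\le E,\qquad|G_2-G_1-g|\le E.\tag{14}$$

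*Step 3: third differences.* For a function $G$ on $\mathbb R^n$, let $\Delta_iG(\lambda)$ be $\Delta\psi$, where $\psi(s)$ is $G(\lambda)$ with $\lambda_i$ replaced by $1+s$. Let $\xi_i^\pm$ and $e_i^\pm$ be the values of $\xi_i(z_\tau(\cdot))$ and $e_i$ when $\lambda_i$ is replaced by $1\pm2r$.

Fenchel's inequality at $1\pm3r$ reads
$$\pm r\xi_i^\pm\le\phi^*(1\pm3r)-\phi^*(1\pm2r)+e_i^\pm.$$
Adding the two inequalities bounds the number $y$ in Lemma 4:
$$y=\tau r(\xi_i^+-\xi_i^-)\le5r^2+2(e_i^++e_i^-).$$
So either $y\le10r^2$ or $y\le4(e_i^++e_i^-)$. In both cases Lemma 4 gives
$$|\Delta_iG_\tau(\lambda)|\le127r^3+4(e_i^++e_i^-).\tag{15}$$
In contrast, direct calculation gives $\Delta_ig=r^2$.

*Step 4: averaging.* For $\theta\in[\frac13,\frac23]$, let the coordinates of $\lambda$ be independent, with values
$$1+2r,\quad1-r,\quad1-2r,\quad1+r$$
and respective probabilities
$$\frac\theta3,\quad\frac{2\theta}3,\quad\frac{1-\theta}3,\quad\frac{2(1-\theta)}3.$$
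Write $\mathbb E_\theta$ for the expectation. Differentiating the product measure gives
$$\Lambda G\triangleq\mathbb E_{2/3}G-\mathbb E_{1/3}G=\frac13\int_{1/3}^{2/3}\sum_i\mathbb E_\theta\Delta_iG\,d\theta.$$

Each of the values $1\pm2r$ has probability at least $\frac19$. By independence, $\mathbb E_\theta(e_i^++e_i^-)\le9\,\mathbb E_\theta e_i$. Now (14) and (15) yield
$$\Lambda g=\frac{nr^2}9,\qquad|\Lambda G_\tau|\le\frac{127nr^3+36E}9,\qquad|\Lambda(G_2-G_1-g)|\le2E.$$
Consequently $nr^2\le254nr^3+90E$. With $r=1/400$, this gives $E\ge2.5\cdot10^{-8}n$. Hence $2\nu\ge\nu+1=E-2\delta n\ge2\cdot10^{-8}n$. □

## 6. Complexity analysis

We now embed Theorem 3 in problem (2). The $\ell_1$ norm of a block of $d$ variables is described by $2^d$ linear constraints. The tolerance $\epsilon$ leaves room for about $\epsilon^{-2}$ such blocks in the unit ball. Put $\epsilon_0\triangleq10^{-9}/4$; we have not optimized the constants.

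**Theorem 4.** *Let $0<\epsilon\le\epsilon_0$, $m_1\ge0$ and $m_2,K\ge1$. Consider all instances of (2) with these sizes.*

*(a) Over the instances satisfying Assumption 1,*
$$\sup\nu_\epsilon\asymp m_1+J(Km_2,\epsilon).$$

*(b) If $m_2\ge2$, then over the instances satisfying Assumptions 1 and 2,*
$$\sup\nu_\epsilon\asymp m_1+J\big(m_2\min\{K,\epsilon^{-2}\},\epsilon\big).$$

*Both lower bounds hold already for linear data in $\mathbf H=\ell_2$.*

**Proof.** The upper bound in (a) follows from (4) and (5). It also covers (b) when $K\le\epsilon^{-2}$. When $K>\epsilon^{-2}$, the $J$-term in (b) equals $\epsilon^{-2}\ln(2+m_2)$, and (6) applies. We turn to the lower bounds.

*Choice of the blocks.* Let $B_0=\lfloor(\epsilon_0/\epsilon)^2\rfloor\ge1$, so that $B_0\asymp\epsilon^{-2}$. Given integers $1\le K'\le B_0$ and $m\ge2$, put
$$\ell=\min\{\lfloor B_0/K'\rfloor,\lfloor m/2\rfloor\},\qquad B=K'\ell,\qquad d=\lfloor\log_2(m/\ell)\rfloor\ge1,\qquad n=Bd.$$
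Then
$$\ell2^d\le m,\qquad4\epsilon\sqrt B\le10^{-9},\qquad n\gtrsim J(K'm,\epsilon).\tag{16}$$
Only the last relation needs proof. If $\ell=\lfloor m/2\rfloor$, then $n\ge K'm/3$. Otherwise $B_0/2\le B\le\epsilon^{-2}$, so $m/\ell=K'm/B\ge K'm\epsilon^2$. This gives $d\gtrsim\ln(2+K'm\epsilon^2)$, while $B\gtrsim\epsilon^{-2}$.

We first construct the instances for $m_1=0$. In both, the first-stage vector has coordinate blocks $x_1,\dots,x_B\in\mathbb R^d$, and $\xi\triangleq2\sqrt n\,(x_1,\dots,x_B)$. To apply Theorem 3 to any set allowed in Definition 2, it suffices to check hypothesis (i) on $\mathcal E_\epsilon$ and hypothesis (ii) with points of $\mathcal E_0$.

*The instance for (a).* If $M=1$, take all second-stage data to be zero; then $\nu_\epsilon\ge1\ge J(M,\epsilon)$. Otherwise use (16) with $K'=1$ and $m=M$.

Introduce further first-stage coordinates $v_1,\dots,v_B$, and set all $q_j^{(k)}=0$. Distribute the constraints
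$$\frac12\left(\frac{\langle\alpha,x_b\rangle}{\sqrt d}-v_b\right)\le0,\qquad\alpha\in\{-1,1\}^d,\quad1\le b\le B,\tag{17}$$
among the scenarios, repeating some if necessary. Their coefficient vectors have norm less than one.

Let $\chi=2\sqrt{nd}\sum_bv_b$. On $\mathcal E_\epsilon$ we have $v_b\ge\|x_b\|_1/\sqrt d-2\epsilon$, and hence
$$\chi\ge\|\xi\|_1-4\epsilon\sqrt B\,n.\tag{18}$$
For $s\in[-1,1]^n$, take $(x_1,\dots,x_B)=s/(2\sqrt n)$, $v_b=\|x_b\|_1/\sqrt d$ and $u=0$. Since $v_b\le\|x_b\|$, the first-stage vector has squared norm at most $\frac12$. This point lies in $\mathcal E_0$ and has $\xi=s$ and $\chi=\|s\|_1$. Theorem 3 and (16) give $\nu_\epsilon\gtrsim J(M,\epsilon)$.

*The instance for (b).* Use (16) with $K'=\min\{K,B_0\}$ and $m=m_2$. Partition the blocks into $K'$ groups of size $\ell$. To each group $\mathcal I$ assign a scenario of probability $1/K'$ with second-stage problem
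$$\min\ \frac1\ell\sum_{b\in\mathcal I}y_b\quad\text{s.t.}\quad\frac{\langle\alpha,x_b\rangle}{\sqrt d}-y_b\le0,\qquad\alpha\in\{-1,1\}^d,\ b\in\mathcal I.$$
Repeat constraints, and split scenarios into identical copies, to reach the sizes $m_2$ and $K$. Each value function is an average of maxima of coordinates, so Assumption 2 holds.

Let $\chi=2n\sqrt B\,u$. On $\mathcal E_\epsilon$ we have $u\ge\sum_b\|x_b\|_1/(B\sqrt d)-2\epsilon$, which is again (18). For $s\in[-1,1]^n$, take $(x_1,\dots,x_B)=s/(2\sqrt n)$ and $u=\|s\|_1/(2n\sqrt B)$. This point lies in $\mathcal E_0$ and has $\xi=s$ and $\chi=\|s\|_1$.

Thus $\nu_\epsilon\gtrsim J(K'm_2,\epsilon)$. We have $K'\asymp\min\{K,\epsilon^{-2}\}$, and $J(\cdot,\epsilon)$ is nonnegative, increasing and concave. This gives the $J$-term in (b).

*The first-stage constraints.* Add new coordinates $x'\in\mathbb R^{m_1}$ to either instance, with $p_i=-x_i'$. The preceding arguments remain valid when the chosen points are given small positive coordinates $x_i'$.

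If $m_1\ge2$, put $n'=\lfloor m_1/2\rfloor$ and
$$\xi_i'=2\sqrt{n'}\,(x'_{2i-1}-x'_{2i})\quad(1\le i\le n'),\qquad\chi'=2\sqrt{n'}\sum_{i\le2n'}x_i'.$$
On $\mathcal E_\epsilon$ we have $\chi'\ge\|\xi'\|_1$. Given $s\in[-1,1]^{n'}$, set
$$(x'_{2i-1},x'_{2i})=\frac{((s_i)_+,(-s_i)_+)}{2\sqrt{n'}},$$
with $u$ and all other coordinates zero. Then add the same small positive number to every $x_i'$. The resulting point lies in $\mathcal E_0$ and verifies hypothesis (ii). Hence $\nu_\epsilon\ge10^{-8}n'$.

Since also $\nu_\epsilon\ge1$, we have $\nu_\epsilon\gtrsim m_1$ in all cases. Both lower bounds hold for the same instance, so $\nu_\epsilon$ is at least a constant times their sum. □

**Remark 2.** The argument for (17) also applies when these inequalities are viewed as the $m$ constraints of Theorem 2. So for $\epsilon\le\epsilon_0$, no bound in that theorem can have smaller order than $J(m,\epsilon)$. In particular, (13) is optimal within a factor $\mathcal O(\ln(1/\epsilon))$ when $m^{-1/4}\le\epsilon\le\min\{\epsilon_0,L^{-1/2}\}$.

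**Remark 3.** A nonempty set defined by $r$ strict convex quadratic inequalities has an $r$-barrier. Theorem 4 therefore also gives a worst-case lower bound on the number of such inequalities in any $\epsilon$-accurate reformulation of (2), even with infinitely many new variables.

A short-step method with a $\nu$-barrier halves $\mu$ in $\mathcal O(\sqrt\nu)$ Newton iterations [13, 17]. Theorem 4 identifies the best guarantee obtainable from this estimate. It is not a lower bound for arbitrary algorithms. Our barriers involve Gaussian integrals, and we make no claim about the cost of evaluating them. Table 1 compares the parameters.

**Table 1. Order of the worst-case parameter for $\epsilon\le\epsilon_0$, $K\ge\epsilon^{-2}$ and $m_2\ge2$.**

| Barrier | Parameter |
|---|---|
| Logarithmic barrier [14] | $m_1+Km_2$ |
| Best possible under Assumption 1 | $m_1+\epsilon^{-2}\ln(Km_2\epsilon^2)$ |
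| Best possible under Assumptions 1 and 2 | $m_1+\epsilon^{-2}\ln m_2$ |

## 7. An illustrative example

The logarithmic growth already occurs in a scalar control problem. The first-stage decision consists of a control $c\in L_2[0,1]$ and a level $v\in\mathbb R$, with $\|c\|^2+v^2<1$. The state obeys
$$\dot X(t)=b(t,\omega)\,c(t),\qquad X(0)=0.$$
The random gain $b(\cdot,\omega)$ equals $+1$ or $-1$ on each of $d$ equal subintervals, and all $K=2^d$ patterns have positive probability. In every scenario we require $\frac12(X(1)-v)\le0$.

In the orthonormal system of normalized indicators of the subintervals, these are the constraints (17) with $B=1$. For $\epsilon\le\epsilon_0$, Theorems 1 and 3 give
$$10^{-8}\log_2K\ \le\ \nu_\epsilon\ \le\ 2+16\,\epsilon^{-2}\ln(2+K\epsilon^2).$$
At fixed accuracy, the best parameter thus grows linearly with the number of subintervals. The number of terms in the logarithmic barrier grows exponentially.

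## 8. Conclusion

For normalized SQCCQP problems with exact first-stage constraints and a small second-stage tolerance $\epsilon$, we have determined the worst-case barrier parameter up to absolute constants. The second-stage contribution is linear in $Km_2$ up to $\epsilon^{-2}$ and logarithmic afterwards. Under complete, $1$-Lipschitz recourse, it stops growing with $K$ at $K=\epsilon^{-2}$. No choice of barrier or auxiliary variables improves these orders.

We have not settled the case in which the first-stage quadratic constraints are relaxed too. At fixed small accuracy, their worst-case contribution lies between the orders $\ln m_1$ and $(\ln m_1)^{4/3}\ln\ln m_1$.

## Appendix A. Technical lemmas used in the proofs

The first lemma collects facts from [13, Chapter 2]. Parts (i) and (ii) are proved by restriction to lines, so they hold in Hilbert spaces as well.

**Lemma 5.**

*(i) Convex quadratics are self-concordant. If $p$ is a convex quadratic that is negative somewhere, then $-\ln(-p)$ is a $1$-barrier for $\{p<0\}$. Sums and continuous affine substitutions preserve self-concordance, strong self-concordance and the barrier property, provided the resulting domain is nonempty. Parameters add under sums and do not increase under substitutions.*

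*(ii) If $F$ is a $\nu$-barrier for $\mathcal C$, then $\mathcal DF(z)(z'-z)\le\nu$ for all $z,z'\in\mathcal C$.*

*(iii) In finite dimension, let $F$ be strongly self-concordant with positive definite Hessian. Then the effective domain of $F^*$ is open, and $F^*$ is strongly self-concordant on it.*

**Lemma 6.**

*(i) ([4, 16]) If a random vector $X$ has a log-concave density and $Y=\langle h,X-\mathbb EX\rangle$, then $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$.*

*(ii) ([18]) If $(X_1,\dots,X_m)$ is a centered Gaussian vector and $a>0$, then*
$$\mathbb P\big(|X_i|<a\text{ for all }i\big)\ge\prod_{i=1}^m\mathbb P(|X_i|<a).$$
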